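\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{cond}{Condition}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}
\numberwithin{equation}{section}

\newcommand{\Ao}{\mathbf A}
\newcommand{\Wo}{\mathbf W}
\newcommand{\Mo}{\mathbf M}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Hr}{\mathbb H}
\newcommand{\reg}{\mathcal R}
\newcommand{\qreg}{\mathcal Q}
\newcommand{\breg}{\mathcal D}
\newcommand{\Ord}{\mathcal O}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x_\star}
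\newcommand{\hs}{h_\star}
\newcommand{\ys}{y_\star}
\newcommand{\xa}{x_\alpha^\delta}
\newcommand{\ha}{h_\alpha^\delta}
\newcommand{\Es}{E^{\mathrm s}}
\newcommand{\Er}{E^{\mathrm r}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Linear norm convergence and exact rates for $\ell^1$ co-regularization
with compressed sensing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In compressed sensing from indirect data, a signal $\xs$ is to be recovered from
measurements of a sparse element $\hs=\Wo\xs$, where the inversion of $\Wo$ is
ill-posed. Ebner and Haltmeier introduced strict and relaxed $\ell^1$
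co-regularization for this task. Under a source condition and restricted
injectivity, their estimates bound the norm error in $\xs$ by $\Ord(\sqrt\delta)$
at noise level $\delta$. We improve this to the optimal rate $\Ord(\delta)$ for the
strict model, with a weaker source condition and without any injectivity. The
result holds for smooth strongly convex penalties, a sparsifying basis in the range
of $\Wo$, and the parameter choice $\al=C\delta$ with $C$ above an explicit
threshold. For compact $\Wo$ the threshold is sharp: below it, no exponent larger
than $1/2$ is attained. For the relaxed model we find the exact order of the errors
in $\xs$ and $\hs$. Apart from a borderline case, we also characterize linear norm
convergence for both models.
\end{abstract}

\section{Introduction}

Compressed sensing (CS) reconstructs sparse signals from few linear measurements,
with an error proportional to the noise level \cite{CRT}. In regularization theory
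this appears as the linear convergence rate of $\ell^1$-regularization. That rate
is characterized by a source condition together with injectivity of the measurement
operator on a finite set of basis elements \cite{Gr08,Gr11}. These results estimate
the error in the object that is sparse. If this object is the image of the signal
under a smoothing operator, an unstable inversion remains to be done, and one
expects the rate to deteriorate. We show that often it does not.

\subsection{Problem formulation}

Let $\Wo\colon\X\to\Hr$ be a forward operator and $\Ao\colon\Hr\to\Y$ a measurement
operator between Hilbert spaces. The task is to estimate $\xs\in\X$ from
$y^\delta\in\Y$, where
\begin{equation}\label{eq:data}
 \hs=\Wo\xs,\qquad \ys=\Ao\hs,\qquad \norm{y^\delta-\ys}\le\delta .
\end{equation}
The element $\hs$ is assumed to be sparse in an orthonormal basis
$(\phi_\la)_{\la\in\Lambda}$ of $\Hr$. Typically $\Wo$ is compact and $\Ao$ has a
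large kernel. We write $h_\la=\inner{\phi_\la}{h}$ and
$\norm h_{1,\ka}=\sum_\la\ka_\la\abs{h_\la}$ with positive weights $\ka_\la$.

\subsection{$\ell^1$ co-regularization}

Ebner and Haltmeier \cite{EH} combine this weighted $\ell^1$-norm with a convex
penalty $\reg$ on $\X$ in two ways.
\begin{enumerate}[label=(\alph*)]
\item \textsc{Strict $\ell^1$ co-regularization:} $\xa$ is a minimizer of
\[
 \mathcal A_{\al,y^\delta}(x)=\tfrac12\norm{\Ao\Wo x-y^\delta}^2
 +\al\bigl(\reg(x)+\norm{\Wo x}_{1,\ka}\bigr),
\]
and $\ha=\Wo\xa$.
\item \textsc{Relaxed $\ell^1$ co-regularization:} $(\xa,\ha)$ is a minimizer of
\[
 \mathcal B_{\al,y^\delta}(x,h)=\tfrac12\norm{\Wo x-h}^2
 +\tfrac12\norm{\Ao h-y^\delta}^2+\al\bigl(\reg(x)+\norm h_{1,\ka}\bigr).
\]
\end{enumerate}
For $\al=C\delta$ they prove, for both models, that $\norm{\ha-\hs}$ and the Bregman
distance between $\xa$ and $\xs$ are $\Ord(\delta)$
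\cite[Theorems 2.7 and 2.8]{EH}. Their hypotheses are a source condition
(Condition~\ref{cond:relaxed} below) and restricted injectivity of $\Ao$. For
$\reg=\norm\cdot^2/2$ the resulting estimate for the signal is
$\norm{\xa-\xs}=\Ord(\sqrt\delta)$.

\subsection{Main results}

For this summary, let $\reg$ be strongly convex with Lipschitz gradient, and let
$\phi_\la\in\ran(\Wo)$ for all $\la$, as in \cite[Section 3]{EH}. Assume the source
condition of \cite{EH}, but no injectivity, and put
\begin{equation}\label{eq:Cstar}
 C_\star\coloneqq\limsup_\la\frac{\norm{\Ao\phi_\la}}{\ka_\la}.
\end{equation}
Thus $C_\star=0$ for compact $\Ao$, and in particular for finitely many
measurements. For every $C>C_\star$ we prove that the strict model satisfies
(Theorem~\ref{thm:strict})
\[
 \norm{\xa-\xs}=\Ord(\delta),\qquad \norm{\ha-\hs}_{1,\ka}=\Ord(\delta).
\]
The Bregman rate therefore improves from $\delta$ to $\delta^2$, however ill-posed
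$\Wo$ is. The theorem in fact uses a weaker source condition, and it contains an
estimate for arbitrary convex $\reg$ and arbitrary bases. For the relaxed model we
prove matching upper and lower bounds for both errors (Theorem~\ref{thm:relaxed}).
They show that relaxation can cost almost a factor $\delta^{-1/2}$.

Section~\ref{sec:nec} contains converse results. If $\Ao\Wo$ is compact and
$C<C_\star$, neither model attains an exponent above $1/2$
(Corollary~\ref{cor:threshold}). Theorem~\ref{thm:converse} characterizes linear
norm convergence of both models outside a borderline case. In particular, outside
that case the strict model with finitely many measurements converges linearly
whenever it converges to $\xs$ at all. An example shows that restricted injectivity
is not necessary for the rates of \cite{EH}, contrary to \cite[Theorem 3.4]{EH}.

Besides \cite{EH}, the closest results are the following. For $\Wo=\mathrm{Id}$ and
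quadratic $\reg$, the strict model is the elastic net, for which a linear rate under
finite basis injectivity is proved in \cite{JLS}. In finite dimensions, Nghia, Pham
and Vo \cite{NPV} characterize linear convergence for continuous convex penalties.
They show that uniqueness suffices for piecewise linear-quadratic penalties, so in
that setting restricted injectivity is already known to be dispensable. Neither the
threshold nor the different rates of the two models occur there. The estimates in
\cite{Gr08,Gr11,FG,AFST} allow ill-posed operators, but they penalize coefficients
of the signal itself. In our setting $\norm{\Wo x}_{1,\ka}$ need not control
$\norm x$.

Our main tool is a source element that depends on the noise. It builds on the
minimal norm certificate and the extended support of Duval and Peyr\'e \cite{DP},
which develop ideas of Fuchs \cite{Fu}. That a sufficiently large ratio $\al/\delta$
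confines the support of $\ell^1$-regularized solutions is known from \cite{DP} and,
under an exact recovery condition, from \cite{LST}. Obtaining a source condition as
a limit of scaled residuals goes back to \cite{Gr11}.

\section{Linear convergence rates}\label{sec:rates}

The following assumption is in force throughout.

\begin{ass}\label{ass:A}\mbox{}
\begin{enumerate}[label=(A.\arabic*),leftmargin=1.3cm,itemsep=0pt]
\item $\X,\Hr,\Y$ are real separable Hilbert spaces, and $\Wo,\Ao$ are bounded linear
operators.
\item $\reg\colon\X\to[0,\infty]$ is proper, convex and lower semicontinuous.
\item $(\phi_\la)_{\la\in\Lambda}$ is an orthonormal basis of $\Hr$, and
$\underline\ka\coloneqq\inf_\la\ka_\la>0$.
\item $\hs=\Wo\xs$, $\ys=\Ao\hs$, and
$S\coloneqq\supp(\hs)=\{\la\mid(\hs)_\la\ne0\}$ is finite.
\end{enumerate}
\end{ass}

The next assumption is used only where it is stated.

\begin{ass}\label{ass:B}\mbox{}
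\begin{enumerate}[label=(B.\arabic*),leftmargin=1.3cm,itemsep=0pt]
\item\label{B1} $\reg$ is finite, differentiable and $\mu$-strongly convex with
$\mu>0$, and $\nabla\reg$ is $L$-Lipschitz.
\item\label{B2} For every $\la$ there is $\psi_\la\in\X$ with $\Wo\psi_\la=\phi_\la$.
\end{enumerate}
\end{ass}

No bound on $\norm{\psi_\la}$ is required. For instance, \ref{B2} holds for every
injective periodic convolution and every basis of trigonometric polynomials. It
implies that $\Wo$ has dense range. For finitely supported $f$ we write
$\Psi f=\sum_\la f_\la\psi_\la$, so that $\Wo\Psi f=f$.

We always take $\al=C\delta$ with a fixed $C>0$. The symbols
$\Ord,o,\lesssim,\asymp$ refer to $\delta\to0$, unless another variable is
indicated. They are uniform over all $y^\delta$ in \eqref{eq:data} and all
minimizers, but may depend on $C$, $\xs$ and the other fixed objects. Under
\ref{B1} both functionals have unique minimizers. We then denote by $\Es(\delta)$
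and $\Er(\delta)$ the supremum of $\norm{\xa-\xs}$ over $y^\delta$ for the strict
and the relaxed model. The supremum of $\norm{\ha-\hs}$ for the relaxed model is
$\Er_h(\delta)$.

For finite $\Gamma\subseteq\Lambda$ let
$\Hr_\Gamma=\Span\{\phi_\la\mid\la\in\Gamma\}$. For a nonnegative family,
$\limsup_\la$ is the infimum over finite $\Gamma$ of the supremum over
$\la\notin\Gamma$; it is zero if $\Lambda$ is finite.

\subsection{Auxiliary estimates}

For $\xi\in\partial\reg(\xs)$, the Bregman distance is
\[
 \breg_\xi(x,\xs)=\reg(x)-\reg(\xs)-\inner\xi{x-\xs}.
\]
Under \ref{B1} it lies between $\frac\mu2\norm{x-\xs}^2$ and
$\frac L2\norm{x-\xs}^2$.

We shall use subgradients of the $\ell^1$-norm that need not be square summable. Let
$\Hr^1=\{h\mid\norm h_{1,\ka}<\infty\}$. For $h\in\Hr^1$, let $\Sign(h)$ be the set
of real families $\eta$ with $\abs{\eta_\la}\le\ka_\la$ and
$\eta_\la h_\la=\ka_\la\abs{h_\la}$ for all $\la$. Identifying elements of $\Hr$
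with their coefficients, the subdifferential of $\norm\cdot_{1,\ka}$ at $h$ is
$\Sign(h)\cap\Hr$. If $\abs{\eta_\la}\le\ka_\la$ for all $\la$ and $h\in\Hr^1$, put
\[
 \inner\eta h=\sum_\la\eta_\la h_\la,\qquad
 \Delta_\eta(h)=\norm h_{1,\ka}-\inner\eta h\ge0 .
\]
The function $\Delta_\eta$ is $2$-Lipschitz with respect to $\norm\cdot_{1,\ka}$, and
$\Delta_\eta(h)=0$ if $\eta\in\Sign(h)$. Given $\eta\in\Sign(\hs)$, define
\begin{equation}\label{eq:theta}
 \theta(C)\coloneqq\limsup_\la\frac{\abs{\eta_\la}+\norm{\Ao\phi_\la}/C}{\ka_\la}.
\end{equation}
If $\eta\in\Hr$, then $\theta(C)=C_\star/C$.

The following lemma splits the scaled noise into a source element and the image of
a vector from one fixed finite-dimensional space.

\begin{lemma}[Splitting of the noise]\label{lem:split}
Let $\nu\in\Y$, $\eta\in\Sign(\hs)$ and $\theta(C)<1$. There are $\rho\in(0,1)$,
$M,\al_0>0$ and a finite nonempty set
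$\Gamma\supseteq\{\la\mid\abs{\eta_\la}=\ka_\la\}\supseteq S$ with the following
property. Every $\zeta\in\Y$ with $\norm\zeta\le1/C$ can be written as
\[
 \zeta=\nu_\zeta+\Ao f_\zeta,\qquad f_\zeta\in\Hr_\Gamma,\qquad
 \sum_\la\abs{(f_\zeta)_\la}\le M,
\]
in such a way that, with $\eta^\zeta\coloneqq\eta+\Ao^*(\nu_\zeta-\nu)$,
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item\label{split:a} $\eta^\zeta\in\Sign(\hs+\al f_\zeta)$ for $0\le\al\le\al_0$;
\item\label{split:b} $\abs{\eta^\zeta_\la}\le\rho\ka_\la$ for $\la\notin\Gamma$;
\item\label{split:c} $\nu_\zeta=\nu_0$ if $\zeta\in\Ao(\Hr_S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider $V=\{v\in\Y\mid\eta+\Ao^*(v-\nu)\in\Sign(\hs)\}$. This set is defined by one
affine equation for each $\la\in S$ and two affine inequalities for each
$\la\notin S$. It is closed and convex, and it contains $\nu$. Let $\nu_\zeta$ be the
metric projection of $\zeta$ onto $V$. Differences of elements of $V$ are orthogonal
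to $\Ao(\Hr_S)$, which gives \ref{split:c}.

The projection is nonexpansive, so $\norm{\nu_\zeta-\nu_0}\le1/C$ and
\begin{equation}\label{eq:tail}
 \abs{\eta^\zeta_\la}\le\abs{\eta_\la}+\abs{(\Ao^*(\nu_0-\nu))_\la}
 +\norm{\Ao\phi_\la}/C .
\end{equation}
The right side does not depend on $\zeta$, and its middle term is square summable.
Fix $\rho\in(\theta(C),1)$. Only finitely many $\la$ make the right side larger than
$\rho\ka_\la$, and these include all $\la$ with $\abs{\eta_\la}=\ka_\la$. Let
$\Gamma$ be a finite nonempty set containing them. Then \ref{split:b} holds.

By \ref{split:b}, the constraints with $\la\notin\Gamma$ hold for all $v$ with
$\norm\Ao\norm{v-\nu_\zeta}\le(1-\rho)\underline\ka$. Near $\nu_\zeta$, the set $V$
therefore agrees with the polyhedron given by the constraints with $\la\in\Gamma$.
The vector $\zeta-\nu_\zeta$ is normal to this polyhedron at $\nu_\zeta$. By Farkas'
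lemma there is $f\in\Hr_\Gamma$ with
\begin{equation}\label{eq:kkt}
 \Ao f=\zeta-\nu_\zeta,\qquad
 \eta^\zeta_\la f_\la=\ka_\la\abs{f_\la}\quad\text{for }\la\in\Gamma\setminus S .
\end{equation}
Let $f_\zeta$ be a solution with the fewest nonzero coefficients. Then $\Ao$ is
injective on $\Hr_{\supp(f_\zeta)}$. Otherwise we could move $f_\zeta$ along a kernel
vector in this space until a first coefficient vanishes, and \eqref{eq:kkt} would be
preserved. Since $\Gamma$ has finitely many subsets, there is a constant $c_\Gamma>0$
with
\[
 \sum_\la\abs{(f_\zeta)_\la}\le c_\Gamma\norm{\zeta-\nu_\zeta}
 \le c_\Gamma\norm{\zeta-\nu}\le c_\Gamma(1/C+\norm\nu)\eqqcolon M .
\]
Choose $\al_0$ with $\al_0M<\abs{(\hs)_\la}$ for all $\la\in S$. For $\al\le\al_0$
the elements $\hs+\al f_\zeta$ and $\hs$ have the same signs on $S$. Together with
$\nu_\zeta\in V$ and \eqref{eq:kkt}, this proves \ref{split:a}.
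\end{proof}

We apply the lemma for $\al\le\al_0$ with
\[
 \zeta\coloneqq(y^\delta-\ys)/\al,\qquad \hat h\coloneqq\hs+\al f_\zeta .
\]
Then $\Delta_{\eta^\zeta}(\hat h)=0$ and $y^\delta=\Ao\hat h+\al\nu_\zeta$. Hence, as
a function of $h$,
\begin{equation}\label{eq:fidelity}
 \tfrac12\norm{\Ao h-y^\delta}^2
 =\tfrac12\norm{\Ao(h-\hat h)}^2-\al\inner{\nu_\zeta}{\Ao h}+\mathrm{const}.
\end{equation}
Note also that $\nu_\zeta$ is bounded uniformly in $\zeta$, and that $f_\zeta$ is a
convex combination of the finitely many vectors $\pm M\phi_\la$, $\la\in\Gamma$.

\subsection{Relaxed $\ell^1$ co-regularization}

For the relaxed model we keep the source condition of \cite{EH} and omit restricted
injectivity.

\begin{cond}\label{cond:relaxed}
There are $u\in\Hr$ and $v\in\Y$ such that
\[
 \xi\coloneqq\Wo^*u\in\partial\reg(\xs),\qquad \eta\coloneqq\Ao^*v-u\in\Sign(\hs).
\]
\end{cond}

The failure of injectivity is described by the cone
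\[
 N\coloneqq\{w\in\ker(\Ao)\mid
 \eta_\la w_\la=\ka_\la\abs{w_\la}\text{ for all }\la\notin S\}.
\]
Its elements are supported in the finite set
$\Omega=\{\la\mid\abs{\eta_\la}=\ka_\la\}$. Restricted injectivity in \cite{EH} means
that $\Ao$ is injective on $\Hr_\Omega$, which forces $N=\{0\}$.

Under Assumption~\ref{ass:B}, the rates will be expressed through noise-free Tikhonov
regularization of $\Wo$ alone. Let
\[
 \bar x_\al\coloneqq\argmin_x\bigl\{\tfrac12\norm{\Wo x-\hs}^2+\al\reg(x)\bigr\},
 \qquad \bar u_\al\coloneqq(\hs-\Wo\bar x_\al)/\al ,
\]
so that $\Wo^*\bar u_\al=\nabla\reg(\bar x_\al)$, and define
\begin{equation}\label{eq:ab}
 a(\al)\coloneqq\norm{\bar x_\al-\xs},\qquad
 b(\al)\coloneqq\sup\{\inner{u-\bar u_\al}{w}\mid w\in N,\ \norm w\le1\}.
\end{equation}
For $\reg=\norm\cdot^2/2$ these are explicit, since
$u-\bar u_\al=\al(\Wo\Wo^*+\al)^{-1}u$ and $\xs-\bar x_\al=\Wo^*(u-\bar u_\al)$.

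\begin{theorem}[Relaxed $\ell^1$ co-regularization]\label{thm:relaxed}
Assume Condition~\ref{cond:relaxed} and $C>C_\star$. Take $\Gamma$ from
Lemma~\ref{lem:split} with $\nu=v$, and let $(\xa,\ha)$ minimize
$\mathcal B_{\al,y^\delta}$.
\begin{enumerate}[label=(\alph*)]
\item\label{rel:a} If $\Wo$ has dense range and $\reg$ is Gateaux differentiable at
$\xs$, then $\breg_\xi(\xa,\xs)=o(\delta)$, and $\supp(\ha)\subseteq\Gamma$ for all
small $\delta$.
\item\label{rel:b} Under Assumption~\ref{ass:B},
\begin{equation}\label{eq:exact}
 \delta+\norm{\xa-\xs}\asymp\delta+a(\al),\qquad
 \delta+\norm{\ha-\hs}\asymp\delta+b(\al).
\end{equation}
If also $\ys\ne0$, then $\Er(\delta)\asymp\delta+a(C\delta)$ and
$\Er_h(\delta)\asymp\delta+b(C\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $u_\al=(\ha-\Wo\xa)/\al$ and $v_\al=(y^\delta-\Ao\ha)/\al$. The optimality
conditions are
\begin{equation}\label{eq:opt}
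 \Wo^*u_\al\in\partial\reg(\xa),\qquad
 \tilde\eta\coloneqq\Ao^*v_\al-u_\al\in\Sign(\ha).
\end{equation}

\ref{rel:a} By \eqref{eq:fidelity} and $\Ao^*\nu_\zeta=u+\eta^\zeta$, the functional
$\mathcal B_{\al,y^\delta}$ differs on $\X\times\Hr^1$ by a constant from
\begin{equation}\label{eq:Bnew}
 \tfrac12\norm{\Wo x-h+\al u}^2+\tfrac12\norm{\Ao(h-\hat h)}^2
 +\al\breg_\xi(x,\xs)+\al\Delta_{\eta^\zeta}(h).
\end{equation}
Let $\eps>0$. For $\la\in\Gamma$ choose $g_\la^\pm\in\X$ with
$\norm{\Wo g_\la^\pm+u\mp M\phi_\la}\le\eps$. A suitable convex combination $g$ of
these vectors satisfies $\norm{\Wo g+u-f_\zeta}\le\eps$. Convexity and Gateaux
differentiability give
\[
 \breg_\xi(\xs+\al g,\xs)\le\max_{\la,\pm}\breg_\xi(\xs+\al g_\la^\pm,\xs)=o(\al).
\]
So the value of \eqref{eq:Bnew} at $(\xs+\al g,\hat h)$ is at most
$\al^2\eps^2/2+o(\al^2)$. As $\eps$ is arbitrary, the minimum of \eqref{eq:Bnew} is
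$o(\al^2)$. All four terms are nonnegative, and therefore
\begin{equation}\label{eq:dual}
 \norm{u_\al-u}+\norm{v_\al-\nu_\zeta}=o(1),\qquad
 \breg_\xi(\xa,\xs)+\Delta_{\eta^\zeta}(\ha)=o(\delta).
\end{equation}
In particular $\norm{\tilde\eta-\eta^\zeta}=o(1)$. For small $\delta$,
Lemma~\ref{lem:split}\ref{split:b} yields $\abs{\tilde\eta_\la}<\ka_\la$ for all
$\la\notin\Gamma$. By \eqref{eq:opt}, $\ha$ vanishes at these indices.

\ref{rel:b} Write $e=\ha-\hs$, $d=\xa-\bar x_\al$ and $s=u_\al-\bar u_\al$. By part
\ref{rel:a} and strong convexity, $e\in\Hr_\Gamma$ and
\begin{equation}\label{eq:esmall}
 \norm e=\norm{\Wo(\xa-\xs)+\al u_\al}\lesssim\norm{\xa-\xs}+\delta=o(1).
\end{equation}
Thus $\tilde\eta=\eta$ on $S$ for small $\delta$.

\emph{Step 1: comparison with $\bar x_\al$.} We have $e=\Wo d+\al s$ and
$\Wo^*s=\nabla\reg(\xa)-\nabla\reg(\bar x_\al)$. Hence
\[
 \inner se\ge\mu\norm d^2+\al\norm s^2,\qquad
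 \abs{\inner sf}=\abs{\inner{\Wo^*s}{\Psi f}}\lesssim\norm d\norm f
 \quad(f\in\Hr_\Gamma).
\]
Taking $f=e$, and using $\norm e^2\le2\norm\Wo^2\norm d^2+2\al^2\norm s^2$, we find
\begin{equation}\label{eq:three}
 \norm d\lesssim\norm e,\qquad \norm e^2\lesssim\inner se,\qquad
 \abs{\inner sf}\lesssim\norm e\norm f\quad(f\in\Hr_\Gamma).
\end{equation}

\emph{Step 2: lower bound for $e$.} Let $w\in N\subseteq\Hr_\Gamma$. Since $\Ao w=0$,
\begin{equation}\label{eq:cone}
 \inner{u_\al-u}w=\inner{\eta-\tilde\eta}w
 =\sum_{\la\notin S}\bigl(\ka_\la\abs{w_\la}-\tilde\eta_\la w_\la\bigr)\ge0 .
\end{equation}
It follows that $\inner{u-\bar u_\al}w\le\inner sw\lesssim\norm e\norm w$. This proves
$b(\al)\lesssim\norm e$.

\emph{Step 3: upper bound for $e$.} By \eqref{eq:dual},
$\norm{\Ao e}=\al\norm{\zeta-v_\al}=\Ord(\delta)$. Because $\eta^\zeta-\eta$ vanishes
on $S$,
\[
 \Delta_\eta(\ha)=\Delta_{\eta^\zeta}(\ha)+\inner{\nu_\zeta-v}{\Ao e}=\Ord(\delta).
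\]
Let $I=S\cup\{\la\in\Omega\mid\eta_\la e_\la>0\}$. The $\la$-th summand of
$\Delta_\eta(\ha)$ is at least $\ka_\la\abs{e_\la}$ for $\la\in\Omega\setminus I$, and
at least $(\ka_\la-\abs{\eta_\la})\abs{e_\la}$ for $\la\in\Gamma\setminus\Omega$. As
$\Gamma$ is finite, $\sum_{\la\notin I}\abs{e_\la}=\Ord(\delta)$.

The cone $N\cap\Hr_I$ is the solution set in $\Hr_\Gamma$ of the system
\[
 \Ao w=0,\qquad w_\la=0\ \ (\la\in\Gamma\setminus I),\qquad
 \eta_\la w_\la\ge0\ \ (\la\in I\setminus S),
\]
which $e$ violates by $\Ord(\delta)$. Hoffman's theorem \cite{Ho} states that, in
finite dimensions, the distance to the solution set of a consistent finite system of
linear equations and inequalities is at most a constant times the violation. Only
finitely many sets $I$ occur, so there is $w\in N\cap\Hr_I$ with
$\norm{e-w}=\Ord(\delta)$.

By \eqref{eq:opt}, $\tilde\eta=\eta$ on $I$. For this $w$, equality therefore holds in
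\eqref{eq:cone}, and $\inner sw=\inner{u-\bar u_\al}w\le b(\al)\norm w$. Now
\eqref{eq:three} gives
\[
 \norm e^2\lesssim\inner sw+\inner s{e-w}
 \lesssim b(\al)(\norm e+\delta)+\delta\norm e .
\]
Hence $\norm e\lesssim\delta+b(\al)$, and the second relation in \eqref{eq:exact} is
proved.

\emph{Step 4: the error in $x$.} For $w\in N$ we have
$\inner{u-\bar u_\al}w=\inner{\nabla\reg(\xs)-\nabla\reg(\bar x_\al)}{\Psi w}$, so
$b(\al)\lesssim a(\al)$. By \eqref{eq:three} and Step 3,
\[
 \norm{\xa-\xs}\le a(\al)+\norm d\lesssim a(\al)+\delta .
\]
By \eqref{eq:three} and \eqref{eq:esmall}, also
$a(\al)\le\norm{\xa-\xs}+\norm d\lesssim\norm{\xa-\xs}+\delta$. This is the first
relation in \eqref{eq:exact}.

\emph{Step 5: worst-case errors.} Let $\ys\neq0$ and
$y^\delta=\ys\pm\delta\ys/\norm{\ys}$. For both signs $\nu_\zeta=\nu_0$, by
Lemma~\ref{lem:split}\ref{split:c}. From \eqref{eq:dual} we get
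\[
 \Ao\ha=y^\delta-\al\nu_0+o(\delta),\qquad
 \Ao\Wo\xa=y^\delta-\al\nu_0-\al\Ao u+o(\delta).
\]
The two data vectors are at distance $2\delta$. So the two reconstructions differ in
each component by at least a constant times $\delta$. Thus
$\Er(\delta)\gtrsim\delta$ and $\Er_h(\delta)\gtrsim\delta$, and \eqref{eq:exact}
finishes the proof.
\end{proof}

In the setting of part \ref{rel:b}, the rate $\norm{\ha-\hs}=\Ord(\delta)$ holds if
and only if $b(\al)=\Ord(\al)$. Restricted injectivity is a special case, in which
$b=0$.

\subsection{Strict $\ell^1$ co-regularization}

For the strict model a weaker source condition suffices.

\begin{cond}\label{cond:strict}
There are $\nu\in\Y$, $\xi\in\partial\reg(\xs)$ and $\eta\in\Sign(\hs)$ such that
\[
 \inner\nu{\Ao\Wo x}=\inner\xi x+\inner\eta{\Wo x}
 \qquad\text{whenever }\Wo x\in\Hr^1 .
\]
\end{cond}

The source condition of \cite[Theorem 2.8]{EH} is the case $\eta\in\Hr$. That case is
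equivalent to Condition~\ref{cond:relaxed}, with $v=\nu$ and $u=\Ao^*\nu-\eta$.
Condition~\ref{cond:strict} asks for neither $\eta\in\Hr$ nor $\xi\in\ran(\Wo^*)$.

\begin{theorem}[Strict $\ell^1$ co-regularization]\label{thm:strict}
Assume Condition~\ref{cond:strict} and $\theta(C)<1$. Take $\Gamma$ and $M$ from
Lemma~\ref{lem:split}, and let $\xa$ minimize $\mathcal A_{\al,y^\delta}$.
\begin{enumerate}[label=(\alph*)]
\item\label{str:a} Without further assumptions,
$\breg_\xi(\xa,\xs)\lesssim\omega(M\al)$, where
\[
 \omega(t)\coloneqq\max_{\la\in\Gamma,\,\pm}\ \inf_{g\in\X}
 \bigl\{\breg_\xi(\xs+g,\xs)+\norm{\Wo g\mp t\phi_\la}_{1,\ka}\bigr\}
 \le t\max_{\la\in\Gamma}\ka_\la .
\]
\item\label{str:b} Assume \ref{B1}, and $\phi_\la=\Wo\psi_\la$ for $\la\in\Gamma$.
Then, for all small $\delta$,
\begin{equation}\label{eq:linear}
 \norm{\xa-\xs}\le\Bigl(CM\sqrt{L/\mu}\,\max_{\la\in\Gamma}\norm{\psi_\la}\Bigr)\delta .
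\end{equation}
Moreover $\breg_\xi(\xa,\xs)=\Ord(\delta^2)$ and
$\norm{\Wo\xa-\hs}_{1,\ka}=\Ord(\delta)$. If $\ys\ne0$, then $\Es(\delta)\asymp\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\Wo x\in\Hr^1$, Condition~\ref{cond:strict} gives
$\inner{\nu_\zeta}{\Ao\Wo x}=\inner\xi x+\inner{\eta^\zeta}{\Wo x}$. By
\eqref{eq:fidelity}, $\xa$ therefore minimizes, over all such $x$,
\[
 G(x)\coloneqq\frac1{2\al}\norm{\Ao(\Wo x-\hat h)}^2+\breg_\xi(x,\xs)
 +\Delta_{\eta^\zeta}(\Wo x).
\]
Lemma~\ref{lem:split}\ref{split:b} shows that
\begin{equation}\label{eq:Glow}
 \frac1{2\al}\norm{\Ao(\Wo\xa-\hat h)}^2+\breg_\xi(\xa,\xs)
 +(1-\rho)\sum_{\la\notin\Gamma}\ka_\la\abs{(\Wo\xa)_\la}\le G(\xa).
\end{equation}
Let $g\in\X$ with $r\coloneqq\norm{\Wo g-\al f_\zeta}_{1,\ka}<\infty$. Since
$\Delta_{\eta^\zeta}(\hat h)=0$ and $\norm\cdot\le\norm\cdot_{1,\ka}/\underline\ka$,
\begin{equation}\label{eq:Gup}
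 G(\xa)\le G(\xs+g)\le\frac{\norm\Ao^2r^2}{2\underline\ka^2\al}
 +\breg_\xi(\xs+g,\xs)+2r .
\end{equation}

\ref{str:a} For $f\in\Hr_\Gamma$ let
$k(f)=\inf_g\{\breg_\xi(\xs+g,\xs)+\norm{\Wo g-f}_{1,\ka}\}$. This is a convex
function, and $g=0$ gives $k(f)\le\norm f_{1,\ka}$. For the same reason, the infimum
defining $k(\al f_\zeta)$ may be restricted to those $g$ with
$r\le\al\norm{f_\zeta}_{1,\ka}$. For them $r^2/\al\lesssim r$. Hence \eqref{eq:Gup} and
convexity of $k$ yield
\begin{equation}\label{eq:Gomega}
 G(\xa)\lesssim k(\al f_\zeta)\le\max_{\la\in\Gamma,\,\pm}k(\pm M\al\phi_\la)
 =\omega(M\al).
\end{equation}
Now use \eqref{eq:Glow}.

\ref{str:b} Take $g=\al\Psi f_\zeta$ in \eqref{eq:Gup}. Then $r=0$ and
\[
 G(\xa)\le\tfrac L2\al^2M^2\max_{\la\in\Gamma}\norm{\psi_\la}^2 .
\]
With \eqref{eq:Glow}, this gives the Bregman estimate and \eqref{eq:linear}. The
indices in $\Gamma$ contribute $\Ord(\delta)$ to $\norm{\Wo\xa-\hs}_{1,\ka}$ by
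\eqref{eq:linear}. The other indices contribute $\Ord(\delta^2)$ by \eqref{eq:Glow}.
The first term in \eqref{eq:Glow} shows that
$\Ao\Wo\xa=y^\delta-\al\nu_\zeta+\Ord(\delta^{3/2})$. For
$y^\delta=\ys\pm\delta\ys/\norm\ys$ we have $\nu_\zeta=\nu_0$, so the two values of
$\Ao\Wo\xa$ are at distance $2\delta+o(\delta)$. Thus $\Es(\delta)\gtrsim\delta$.
\end{proof}

\begin{remark}[Bases outside the range of $\Wo$]\label{rem:rough}
Part \ref{str:a} always gives the Bregman rate $\Ord(\delta)$. Suppose that $\reg$ is
Gateaux differentiable at $\xs$ and that
\[
 \tau(r)\coloneqq\max_{\la\in\Gamma}\ \inf_{\norm g\le r}\norm{\Wo g-\phi_\la}_{1,\ka}
 \to0\qquad(r\to\infty).
\]
Inserting $\pm tg$ in the definition of $\omega$ shows that $\omega(t)=o(t)$ as
$t\to0$. Under \ref{B1} it gives $\omega(t)\le Lt^2r^2/2+t\tau(r)$. If
$\tau(r)=\Ord(r^{-\beta})$ with $\beta>0$, the choice $r=t^{-1/(2+\beta)}$ leads to
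\[
 \norm{\xa-\xs}=\Ord\bigl(\delta^{(1+\beta)/(2+\beta)}\bigr),
\]
which is better than $\sqrt\delta$ for every $\beta>0$.
\end{remark}

\begin{remark}[Necessity of a range condition]
In the setting of Theorem~\ref{thm:strict}, assume \ref{B1}, $\tau(r)\to0$ and
injectivity of $\Ao$ on $\Hr_\Gamma$. Then $\Es(\delta)=\Ord(\delta)$ forces
$\phi_\la\in\ran(\Wo)$ for all $\la\in S$. Indeed, \eqref{eq:Glow},
\eqref{eq:Gomega} and injectivity give $\norm{\Wo\xa-\hat h}=o(\al)$. For fixed
$\zeta$, the bounded family $(\xa-\xs)/\al$ thus has a weak cluster point $g$ with
$\Wo g=f_\zeta$. For $\zeta=t\Ao\phi_\la$ with $\la\in S$ and small $t>0$,
Lemma~\ref{lem:split}\ref{split:c} and injectivity give
$t\phi_\la=f_\zeta-f_0\in\ran(\Wo)$.
\end{remark}

\section{Necessary conditions}\label{sec:nec}

We now prove that neither the source conditions nor the restriction on $C$ can be
removed. In this section Assumption~\ref{ass:B} holds, and $\xi=\nabla\reg(\xs)$.
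Under Condition~\ref{cond:strict}, the choice $x=\psi_\la$ gives
\begin{equation}\label{eq:etala}
 \eta_\la=\inner\nu{\Ao\phi_\la}-\inner\xi{\psi_\la}.
\end{equation}
The first term is square summable, so \eqref{eq:theta} becomes
\begin{equation}\label{eq:theta2}
 \theta(C)=\limsup_\la\frac{\abs{\inner\xi{\psi_\la}}+\norm{\Ao\phi_\la}/C}{\ka_\la}.
\end{equation}
This formula involves no source element. From now on it defines $\theta(C)$, whether
or not a source condition holds.

\subsection{Auxiliary results}

Let $\qreg_{\mathrm s}(x)=\reg(x)+\norm{\Wo x}_{1,\ka}$ be the penalty of the strict
model.

\begin{lemma}\label{lem:HB}
If $\Wo^*\Ao^*\nu\in\partial\qreg_{\mathrm s}(\xs)$, then Condition~\ref{cond:strict}
holds with this $\nu$.
\end{lemma}

\begin{proof}
Since $\reg$ is differentiable, $\chi=\Wo^*\Ao^*\nu-\xi$ is a subgradient of
$\norm{\Wo(\cdot)}_{1,\ka}$ at $\xs$. By homogeneity,
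$\abs{\inner\chi x}\le\norm{\Wo x}_{1,\ka}$ for all $x$, and
$\inner\chi\xs=\norm\hs_{1,\ka}$. So $\Wo x\mapsto\inner\chi x$ is a well-defined
linear functional of norm at most one on the subspace $\ran(\Wo)\cap\Hr^1$ of
$(\Hr^1,\norm\cdot_{1,\ka})$. A Hahn--Banach extension is represented by a family
$\eta$ with $\abs{\eta_\la}\le\ka_\la$. The equality $\inner\eta\hs=\norm\hs_{1,\ka}$
then implies $\eta\in\Sign(\hs)$.
\end{proof}

The next lemma starts from a rate that is only slightly better than $\sqrt\delta$.
It needs no hypothesis on the residuals.

\begin{lemma}\label{lem:dini}
Let $E=\Es$ or $E=\Er$, and suppose that
\begin{equation}\label{eq:dini}
 \sum_{j\ge1}2^jE(2^{-j})^2<\infty .
\end{equation}
Then Condition~\ref{cond:strict} holds if $E=\Es$, and Condition~\ref{cond:relaxed}
holds if $E=\Er$. If $\Ao\Wo$ is compact, then in both cases $\theta(C)\le1$.
\end{lemma}

\begin{proof}
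Both functionals have the form $\frac12\norm{\Mo z-\iota y^\delta}^2+\al\qreg(z)$. In
the strict case $z=x$, $\Mo=\Ao\Wo$, $\iota y=y$ and $\qreg=\qreg_{\mathrm s}$. In the
relaxed case we use the product formulation of \cite{EH},
\[
 z=(x,h),\quad \Mo z=(\Wo x-h,\Ao h),\quad \iota y=(0,y),\quad
 \qreg(z)=\reg(x)+\norm h_{1,\ka}.
\]
Let $z_\star$ be $\xs$ or $(\xs,\hs)$, respectively. Put $\delta_j=2^{-j}$ and
$\al_j=C\delta_j$. For $\norm\zeta\le1/C$, let $z_j$ be the minimizer for the parameter
$\al_j$ and the data $\ys+\al_j\zeta$, and let $x_j,h_j$ be the corresponding
reconstructions. Comparison with $z_\star$ gives
$\norm{\Wo x_j-h_j}^2\le\delta_j^2+2\al_j\qreg(z_\star)$. Since $E(\delta_j)\to0$, we
have $x_j\to\xs$ and $h_j\to\hs$ uniformly in $\zeta$.

\emph{Step 1: the scaled residuals converge uniformly.} The element
$g_j=(z_j-z_\star)/\al_j$ minimizes
\[
 F_j(g)=\tfrac12\norm{\Mo g-\iota\zeta}^2
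 +\frac{\qreg(z_\star+\al_jg)-\qreg(z_\star)}{\al_j}.
\]
Set $m_j=F_j(g_j)$ and $p_j=\iota\zeta-\Mo g_j$, so that
$\Mo^*p_j\in\partial\qreg(z_j)$. Let $k\ge j$. Monotonicity of convex difference
quotients gives $F_k\le F_j$. Optimality of $g_k$ gives
$F_k(g)\ge m_k+\frac12\norm{\Mo(g-g_k)}^2$ for all $g$. Taking $g=g_j$, we obtain
\begin{equation}\label{eq:cauchy}
 \tfrac12\norm{p_j-p_k}^2\le m_j-m_k .
\end{equation}
On the other hand, $\al_{j-1}=2\al_j$, and so
\[
 m_{j-1}-m_j\le F_{j-1}(g_j)-F_j(g_j)
 =\frac{\qreg(2z_j-z_\star)-2\qreg(z_j)+\qreg(z_\star)}{2\al_j}.
\]
For large $j$, independently of $\zeta$, the elements $\hs$, $h_j$ and $2h_j-\hs$ have
the same signs on $S$. The $\ell^1$ part of the numerator then vanishes. The part
coming from $\reg$ is at most $L\norm{x_j-\xs}^2$. Therefore
\[
 m_{j-1}-m_j\le\frac{L}{2C}\,2^jE(2^{-j})^2 .
\]
By \eqref{eq:dini} and \eqref{eq:cauchy}, $p_j$ converges in norm to some $p(\zeta)$,
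uniformly in $\zeta$.

\emph{Step 2: the source condition.} The graph of $\partial\qreg$ is closed, so
$\Mo^*p(\zeta)\in\partial\qreg(z_\star)$. In the relaxed case write $p_j=(u_j,v_j)$ and
$p(\zeta)=(u,v(\zeta))$. The inclusion is then Condition~\ref{cond:relaxed}. Here $u$
does not depend on $\zeta$, because $\Wo^*u=\xi$ and $\Wo^*$ is injective. In the
strict case write $v_j=p_j$, $v(\zeta)=p(\zeta)$ and $u_j=u=0$, and apply
Lemma~\ref{lem:HB}. In both cases Condition~\ref{cond:strict} holds with
$\nu=v(\zeta)$, and \eqref{eq:etala} gives
\begin{equation}\label{eq:feas}
 \abs{\inner{v(\zeta)}{\Ao\phi_\la}-\inner\xi{\psi_\la}}\le\ka_\la
 \qquad\text{for all }\la\text{ and all }\norm\zeta\le1/C .
\end{equation}

\emph{Step 3: the bound on $\theta$.} Let $\Ao\Wo$ be compact and $\eps>0$. Fix one $j$
with $\norm{p_j-p(\zeta)}\le\eps$ for all $\zeta$. In both models
\[
 \zeta=v_j+\Ao\Wo(x_j-\xs)/\al_j+\Ao u_j .
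\]
Hence $\zeta-v(\zeta)$ lies within distance $(1+\norm\Ao)\eps$ of the set
\[
 K=\{\Ao\Wo g+\Ao u\mid\norm g\le E(\delta_j)/\al_j\},
\]
which is compact and independent of $\zeta$. Put
$\gamma_\la=\sup_{y\in K}\abs{\inner y{\Ao\phi_\la}}$. Basis coefficients tend to zero
uniformly on the compact set $\Ao^*K$, so $\limsup_\la\gamma_\la=0$. By
\eqref{eq:feas},
\begin{align*}
 \abs{\inner\xi{\psi_\la}}+\norm{\Ao\phi_\la}/C
 &=\sup_{\norm\zeta\le1/C}\abs{\inner\zeta{\Ao\phi_\la}-\inner\xi{\psi_\la}}\\
 &\le\ka_\la+\gamma_\la+\norm\Ao(1+\norm\Ao)\eps .
\end{align*}
Divide by $\ka_\la\ge\underline\ka$, take the upper limit in $\la$, and let $\eps\to0$.
\end{proof}

\subsection{Main result}

We can now characterize linear convergence in the norm of $\X$.

\begin{theorem}[Converse results]\label{thm:converse}
Let Assumptions~\ref{ass:A} and~\ref{ass:B} hold, let $\Ao\Wo$ be compact, and let
$\theta(C)\ne1$. For the strict model, the following are equivalent:
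\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item\label{c1} Condition~\ref{cond:strict} holds and $\theta(C)<1$.
\item\label{c2} $\Es(\delta)=\Ord(\delta)$.
\item\label{c3} $\Es(\delta)=\Ord(\delta^p)$ for some $p>1/2$.
\end{enumerate}
If $\Ao$ has finite rank, they are also equivalent to
\begin{enumerate}[label=(\roman*),start=4]
\item\label{c4} $\Es(\delta)\to0$ as $\delta\to0$.
\end{enumerate}
For the relaxed model, $\Er(\delta)=\Ord(\delta)$ if and only if $C>C_\star$ and
Condition~\ref{cond:relaxed} holds with $u\in\ran(\Wo)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:strict} gives \ref{c1}$\Rightarrow$\ref{c2}, and
\ref{c2}$\Rightarrow$\ref{c3}$\Rightarrow$\ref{c4} is clear. Statement \ref{c3} implies
\eqref{eq:dini}, so Lemma~\ref{lem:dini} and $\theta(C)\neq1$ give \ref{c1}.

Let $\Ao$ have finite rank and assume \ref{c4}. On $\ran(\Ao)$ consider the convex
function
\[
 \Phi(y)=\inf\{\qreg_{\mathrm s}(x)\mid\Ao\Wo x=y\}.
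\]
It is finite, because the vectors $\Ao\Wo\psi_\la=\Ao\phi_\la$ span $\ran(\Ao)$. Hence it
has a subgradient $\nu$ at $\ys$. For exact data $y^\delta=\ys$, minimality gives
$\qreg_{\mathrm s}(\xa)\le\Phi(\ys)$. By \ref{c4} and lower semicontinuity,
$\qreg_{\mathrm s}(\xs)=\Phi(\ys)$. Consequently, for all $x$,
\[
 \qreg_{\mathrm s}(x)\ge\Phi(\Ao\Wo x)\ge\qreg_{\mathrm s}(\xs)+\inner\nu{\Ao\Wo(x-\xs)} .
\]
Lemma~\ref{lem:HB} yields Condition~\ref{cond:strict}. Since
$\limsup_\la\norm{\Ao\phi_\la}=0$ and $\abs{\eta_\la}\le\ka_\la$, formula
\eqref{eq:theta} gives $\theta(C)\le1$. This proves \ref{c1}.

We turn to the relaxed model. If $\Er(\delta)=\Ord(\delta)$, then Lemma~\ref{lem:dini}
gives Condition~\ref{cond:relaxed} and $C_\star/C=\theta(C)<1$. In view of
\eqref{eq:exact}, it remains to show under Condition~\ref{cond:relaxed} that
$a(\al)=\Ord(\al)$ if and only if $u\in\ran(\Wo)$. This is the classical second-order
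source condition (compare \cite{Re}), and we include the short argument.

The element $\bar x_\al$ minimizes
$\frac12\norm{\Wo(x-\xs)+\al u}^2+\al\breg_\xi(x,\xs)$. If $u=\Wo q$, comparison with
$\xs-\al q$ gives $a(\al)\le\sqrt{L/\mu}\,\norm q\al$. Conversely, let
$q_\al=(\xs-\bar x_\al)/\al$ be bounded as $\al\to0$, with weak cluster point $q$. From
$\Wo^*\Wo q_\al=\nabla\reg(\bar x_\al)\to\xi$ we get $\Wo^*\Wo q=\Wo^*u$, and so
$u=\Wo q$.
\end{proof}

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Let Assumption~\ref{ass:B} and Condition~\ref{cond:relaxed} hold, and let $\Ao\Wo$ be
compact. If $C>C_\star$, then $\Es(\delta)=\Ord(\delta)$. If $0<C<C_\star$, then
$\Es(\delta)$ and $\Er(\delta)$ are $\Ord(\sqrt\delta)$, but neither is
$\Ord(\delta^p)$ for any $p>1/2$.
\end{corollary}

\begin{proof}
Here $\theta(C)=C_\star/C$. The linear rate is Theorem~\ref{thm:strict}, and the
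negative statement follows from Lemma~\ref{lem:dini}. For the rate $\sqrt\delta$ we use
the notation from the proof of that lemma and a standard estimate, see \cite{BO} and
\cite[Lemma 2.2]{EH}. If $\Mo^*p_\star\in\partial\qreg(z_\star)$, then for all
$\al,\delta>0$ every minimizer $z$ satisfies
\begin{equation}\label{eq:BO}
\begin{aligned}
 \norm{\Mo z-\iota y^\delta}&\le\delta+2\al\norm{p_\star},\\
 \qreg(z)-\qreg(z_\star)-\inner{\Mo^*p_\star}{z-z_\star}
 &\le(\delta+\al\norm{p_\star})^2/(2\al).
\end{aligned}
\end{equation}
Take $p_\star=v$ for the strict and $p_\star=(u,v)$ for the relaxed model. The left side
of the second inequality equals $\breg_\xi(\xa,\xs)+\Delta_\eta(\ha)$, which is at least
$\frac\mu2\norm{\xa-\xs}^2$.
\end{proof}

\subsection{Example}

We construct problems with a single measurement for which all rates can be computed.
Let $\X=\Hr=\ell^2(\mathbb N_0)$, $\reg=\norm\cdot^2/2$ and $\ka_\la=1$. Let $\Wo$ be
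diagonal with entries $\sigma_n=2^{-n}$. Coordinates in the standard basis are written
as $u(n)$. Fix $s\in(0,1)$ and $t>0$ with $s+t\ne1$, and put
\[
 u(n)=\sigma_n^s,\qquad \xs=\Wo u,\qquad \hs=\Wo^2u .
\]
Let $w(n)=\sigma_n^{1+t}$ for $n\ge2$, and determine $w(0),w(1)$ from
$\inner wu=\inner w\hs=0$. This system is regular because $\sigma_0\ne\sigma_1$. The
orthonormal vectors
\[
 \phi_{1,2}=\frac1{\sqrt2}\Bigl(\frac{\hs}{\norm\hs}\pm\frac w{\norm w}\Bigr)
\]
lie in $\ran(\Wo)$. Apply the Gram--Schmidt process to $\phi_1,\phi_2$ followed by the
standard basis, discarding dependent vectors. This gives an orthonormal basis contained
in $\ran(\Wo)$, and $S=\{1,2\}$. Finally let $\Y=\mathbb R$, $\eta=\phi_1+\phi_2$ and
$\Ao h=\inner{u+\eta}h$.

Assumption~\ref{ass:B} holds, Condition~\ref{cond:relaxed} holds with $v=1$, and
$C_\star=0$. Since $\Ao w=0$ and $\ys>0$, we have $N=\mathbb Rw$. By \eqref{eq:ab},
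\[
 a(\al)^2=\al^2\sum_n\frac{\sigma_n^{2+2s}}{(\sigma_n^2+\al)^2},\qquad
 b(\al)=\frac\al{\norm w}\,
 \Bigl\lvert\Ord(1)+\sum_{n\ge2}\frac{\sigma_n^{1+s+t}}{\sigma_n^2+\al}\Bigr\rvert .
\]
Split the sums at $\sigma_n^2=\al$ and compare with geometric series. This gives
$a(\al)\asymp\al^{(1+s)/2}$. It gives $b(\al)\asymp\al^{(1+s+t)/2}$ if $s+t<1$, and
$b(\al)=\Ord(\al)$ if $s+t>1$. By Theorems~\ref{thm:relaxed} and~\ref{thm:strict}, for
every $C>0$,
\[
 \Es(\delta)\asymp\delta,\qquad \Er(\delta)\asymp\delta^{(1+s)/2},\qquad
 \Er_h(\delta)\asymp\delta^{\min\{1,(1+s+t)/2\}} .
\]
Thus every pair of exponents $1/2<p<q\le1$ occurs for the two errors of the relaxed
model, on a problem that the strict model solves at the linear rate.

For $s+t>1$, the relaxed model satisfies both estimates in statement (iii) of
\cite[Theorem 3.4]{EH}. By \eqref{eq:BO}, they extend from small $\delta$ to all
$\delta>0$. The standing assumptions of that theorem hold as well, yet $\Ao$ is not
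injective on $\Hr_S$. So the necessity of restricted injectivity asserted there fails.
The reason is that the strict inequality in \cite[formula (3.1)]{EH} need not survive
the passage to the directional derivative.

To see the threshold, keep $\Wo$, $\xs$ and the basis, and take $\Ao=\mathrm{Id}$ and
$v=u+\eta$. All hypotheses of \cite[Theorem 2.8]{EH} now hold, and $C_\star=1$. By
Corollary~\ref{cor:threshold}, the best exponent for the strict model is $1/2$ for
$C<1$ and $1$ for $C>1$.

\section{Conclusion}

Sparsity of the indirect data can remove the loss of rate caused by an ill-posed
forward operator. For smooth strongly convex penalties and a basis in the range of
$\Wo$, strict $\ell^1$ co-regularization recovers the signal with an error of order
$\delta$, provided that a source condition holds and $\theta(C)<1$. No injectivity is
needed. For compact $\Ao\Wo$, no exponent above $1/2$ is possible when $\theta(C)>1$.
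The relaxed model retains the approximation error of Tikhonov regularization for $\Wo$,
and Theorem~\ref{thm:relaxed} gives its exact effect on both unknowns.

We have not treated the borderline case $\theta(C)=1$, which under the source condition
of \cite{EH} is the single value $C=C_\star$. Our constants depend on $\xs$, and
estimates that are uniform over classes of sparse signals remain to be found.

\begin{thebibliography}{99}

\bibitem{AFST}
G.~S. Alberti, A.~Felisi, M.~Santacesaria, and S.~I. Trapasso.
Compressed sensing for inverse problems and the sample complexity of the sparse Radon
transform. \emph{J. Eur. Math. Soc.}, 2025. doi:10.4171/jems/1617.

\bibitem{BO}
M.~Burger and S.~Osher.
Convergence rates of convex variational regularization.
\emph{Inverse Problems}, 20(5):1411--1421, 2004.

\bibitem{CRT}
E.~J. Cand\`es, J.~K. Romberg, and T.~Tao.
Stable signal recovery from incomplete and inaccurate measurements.
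\emph{Comm. Pure Appl. Math.}, 59(8):1207--1223, 2006.

\bibitem{DP}
V.~Duval and G.~Peyr\'e.
Exact support recovery for sparse spikes deconvolution.
\emph{Found. Comput. Math.}, 15(5):1315--1355, 2015.

\bibitem{EH}
A.~Ebner and M.~Haltmeier.
Convergence rates for the joint solution of inverse problems with compressed sensing
data. arXiv:2201.00338. All references are to the version dated May 15, 2022.

\bibitem{FG}
J.~Flemming and D.~Gerth.
Injectivity and weak*-to-weak continuity suffice for convergence rates in
$\ell^1$-regularization. arXiv:1701.03460, 2017.

\bibitem{Fu}
J.-J. Fuchs.
On sparse representations in arbitrary redundant bases.
\emph{IEEE Trans. Inform. Theory}, 50(6):1341--1344, 2004.

\bibitem{Gr08}
M.~Grasmair, M.~Haltmeier, and O.~Scherzer.
Sparse regularization with $\ell^q$ penalty term.
\emph{Inverse Problems}, 24(5):055020, 2008.

\bibitem{Gr11}
M.~Grasmair, M.~Haltmeier, and O.~Scherzer.
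Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization.
\emph{Comm. Pure Appl. Math.}, 64(2):161--182, 2011.

\bibitem{Ho}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{J. Res. Nat. Bur. Standards}, 49(4):263--265, 1952.

\bibitem{JLS}
B.~Jin, D.~A. Lorenz, and S.~Schiffler.
Elastic-net regularization: error estimates and active set methods.
\emph{Inverse Problems}, 25(11):115022, 2009.

\bibitem{LST}
D.~A. Lorenz, S.~Schiffler, and D.~Trede.
Beyond convergence rates: exact recovery with Tikhonov regularization with sparsity
constraints. arXiv:1001.3276, 2010.

\bibitem{NPV}
T.~T.~A. Nghia, H.~N. Pham, and N.~V. Vo.
Stable recovery of regularized linear inverse problems. arXiv:2412.11313, 2024.

\bibitem{Re}
E.~Resmerita.
Regularization of ill-posed problems in Banach spaces: convergence rates.
\emph{Inverse Problems}, 21(4):1303--1314, 2005.

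\end{thebibliography}
\end{document}
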